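# The Tractable Classes of Limited Memory Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which graph structures allow limited memory influence diagrams to be solved efficiently. The diagrams may have any number of value nodes, and the variables any number of states. We introduce elimination schemes, in which decisions are optimized in groups and may depend on decisions that they do not observe. We give a polynomial time algorithm that either finds a scheme for a given graph or shows that the diagrams on that single graph are strongly NP-hard. We then prove that, unless FPT = W[1], a recursively enumerable class of graphs of bounded in-degree is solvable in polynomial time if and only if its graphs have schemes of bounded width. One algorithm solves all of these tractable classes.

## 1 Introduction

A limited memory influence diagram (LIMID) [11] describes a decision problem by a directed graph that records what each decision observes and what each part of the utility depends on. Unlike classical influence diagrams [9], LIMIDs do not require earlier observations to be remembered. They can therefore model teams as well as forgetful agents.

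The basic algorithmic question is which graphs make the maximization of expected utility easy. Lauritzen and Nilsson [11] gave a sufficient condition: *soluble* diagrams of bounded treewidth can be solved one policy at a time. Mauá, de Campos and Zaffalon [14] showed that bounded treewidth alone is not sufficient. The problem is NP-hard at treewidth two, and when the number of states is unbounded it is also hard to approximate. These results leave most structures unclassified. Many insoluble graphs are easy, and some easy families have unbounded treewidth.

In this paper, we complete the classification for graphs of bounded in-degree, which include every class of bounded treewidth. We attach a width to each graph. Under standard complexity assumptions, a single graph is tractable exactly when its width is finite, and a class is tractable exactly when its width is bounded.

The main difficulty comes from additive utilities. Two decisions can interact through a long series of value nodes and other decisions. A hardness proof must force those other decisions to pass values along. It must also keep the values from the decisions that observe them, because information arcs cannot be switched off by a choice of numbers. We do this with checks that nature turns on without the checked decision noticing, and that reveal nothing while they are off.

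Section 2 fixes notation and states the results. Section 3 defines elimination schemes and uses them to solve LIMIDs. Section 4 develops the tools for the hardness proofs, and Section 5 uses them to classify graphs and classes. Sections 6 and 7 discuss related work and conclude. Two reductions are deferred to the appendix.

## 2 Limited Memory Influence Diagrams

A *graph* $G$ is a directed acyclic graph whose $n$ nodes are partitioned into chance nodes $\mathcal C$, decisions $\mathcal D$ and childless value nodes $\mathcal V$. We write $\mathtt{pa}_X$ for the parents of $X$ and $\mathtt{fa}_X=\mathtt{pa}_X\cup\{X\}$. For a node or set of nodes $x$, the set $\mathtt{an}(x)$ consists of $x$ and its ancestors.

A LIMID $\mathcal L$ on $G$ specifies a finite domain for each chance and decision node, a conditional probability table for each chance node, and a utility table $u_V$ over $\mathtt{pa}_V$ for each $V\in\mathcal V$. All numbers are rational. A *policy* $\delta_D$ maps states of $\mathtt{pa}_D$ to states of $D$, and a *strategy* $s$ consists of one policy per decision. We write $\mathrm E_s$ for expectation under $s$, and set

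$$\mathrm E_s[\mathcal L]=\sum_{V\in\mathcal V}\mathrm E_s[u_V],\qquad \mathrm{MEU}[\mathcal L]=\max_s \mathrm E_s[\mathcal L].$$

To *solve* $\mathcal L$ is to compute $\mathrm{MEU}[\mathcal L]$ and a strategy that attains it.

A *chance path* is a directed path, possibly of length zero, in which every node after the first is a chance node. A decision *acts on* a node or set if it has a chance path to it. We let $\mathtt{ob}_D$ be the set of chance nodes that are parents of some decision in $\mathtt{an}(D)$. No descendant of $D$ belongs to $\mathtt{ob}_D$.

The next two examples show how close easy and hard graphs can be. Their hardness claims follow by running the algorithm of Section 5.

**Example 1.** *Let $X$ and $Y$ be parentless chance nodes. Decision $D_1$ observes $X$, decision $D_2$ observes $Y$, and two value nodes have parent sets $\{D_1,D_2\}$ and $\{X,Y,D_2\}$. This graph is insoluble but easy: average $X$ out of the second utility, try each constant action for $D_1$, and let $D_2$ respond. It becomes NP-hard if we add the arc $X\to Y$, or if we merge the two value nodes.*

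**Example 2.** *Let $D_1$ and $D_2$ observe a chance node $X$, and let $D_3$ observe only $D_1$. The value nodes have parent sets $\{X,D_1\}$, $\{D_1,D_2\}$ and $\{D_2,D_3\}$. This graph is easy, since the best choice of $(D_2,D_3)$ depends only on $D_1$, which $D_2$ can compute and $D_3$ can see. It becomes NP-hard if $D_1$ also observes a new parentless chance node $W$ and we add a value node with parents $\{W,D_1\}$.*

Elimination schemes and their width are defined in Section 3. Our first result concerns a single graph. The input is then the domains and the tables.

**Theorem 3.** *There is a polynomial time algorithm that, given a graph $G$, either returns an elimination scheme for $G$ or rejects. If $G$ has a scheme, then LIMIDs on $G$ can be solved in polynomial time. If the algorithm rejects, then solving LIMIDs on $G$ is strongly NP-hard, and has no fully polynomial time approximation scheme unless P = NP.*

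In the second result, the graph is part of the input. The assumption FPT ≠ W[1] says that $k$-cliques cannot be found in time $f(k)$ times a polynomial, for any computable $f$. It implies P ≠ NP.

**Theorem 4.** *Assume FPT ≠ W[1], and let $\mathcal G$ be a recursively enumerable class of graphs of bounded in-degree. The following are equivalent.*

1. *LIMIDs on graphs in $\mathcal G$ can be solved in polynomial time.*
2. *They can be solved in time $f(G)$ times a polynomial, for some computable $f$.*
3. *For some $k$, every graph in $\mathcal G$ has an elimination scheme of width at most $k$.*

## 3 Solving LIMIDs by Elimination Schemes

The first ingredient is a condition under which chance variables can be averaged out of a utility before any policy is known.

**Definition 5.** *A* screen *for $S\subseteq\mathcal C\cup\mathcal D$ is a pair of disjoint sets $K\subseteq\mathcal C$ and $R\subseteq\mathcal C\cup\mathcal D$ with $S\subseteq K\cup R$, such that every $C\in\mathtt{an}(K\cup R)$ whose family meets $K$ is a chance node with $\mathtt{fa}_C\subseteq K\cup R$.*

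Let $\phi$ be the product of the tables of these nodes $C$. For a function $u$ over $S$, define a function over $R$ by

$$q=\frac{\sum_K\phi\,u}{\sum_K\phi},\tag{1}$$

with $q=0$ where the denominator vanishes.

**Lemma 6.** *For every strategy $s$, $\mathrm E_s[u]=\mathrm E_s[q]$.*

*Proof.* The distribution of $\mathtt{an}(K\cup R)$ under $s$ is $\phi\psi$, where $\psi$ involves no variable of $K$. The result follows from $\sum_K\phi\psi u=\psi q\sum_K\phi$. □

The second ingredient is an order of elimination. We keep a list of sets called *open scopes*, initially the sets $\mathtt{pa}_V$ for $V\in\mathcal V$. A *step* selects a possibly empty group $\Gamma$ of remaining decisions, some open scopes, and a screen $(K_S,R_S)$ for each selected scope $S$. It eliminates $\Gamma$ and replaces the selected scopes by

$$S_\Gamma=\Big(\bigcup_S R_S\Big)\setminus\Gamma .$$

For $D\in\Gamma$, let $F_D$ be the union of the sets $R_S\setminus\{D\}$ over the selected scopes with $D\in R_S$. An *$F$-path* is a sequence $Y_0,\dots,Y_k$ in which $Y_1,\dots,Y_k$ are decisions and $Y_{i-1}\in F_{Y_i}$ for all $i$.

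**Definition 7.** *A sequence of steps is an* elimination scheme *if the following hold.*

- *(E1) After each step, no eliminated decision acts on an open scope.*
- *(E2) After the last step, all decisions are eliminated and all open scopes are empty.*
- *(E3) Every $F$-path from a chance node to a decision $D$ contains a parent of $D$.*

*Its* width *is the largest treewidth among the following undirected graphs. For each selected scope $S$, take the graph on $K_S\cup R_S$ obtained by making cliques of $S$, of $R_S$, and of the families occurring in $\phi$. For each step, take the graph on $\bigcup_S R_S$ obtained by making cliques of $S_\Gamma$ and of every $R_S$.*

The set $F_D$ need not consist of parents of $D$. For instance, extend the easy graph of Example 2 to decisions $D_1,\dots,D_m$, with a value node for each consecutive pair, and let each $D_i$ with $i>1$ observe either $X$ or one earlier decision. Eliminating all decisions at once, and then averaging out $X$, gives a scheme of width one. Yet these graphs have unbounded treewidth, since the observations can be arranged to form a grid.

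A scheme is evaluated as follows.

**Initialization:** Attach $u_V$ to the scope $\mathtt{pa}_V$, for each $V\in\mathcal V$.

**Propagation:** For each step do:

1. For each selected scope $S$, compute $q_S$ by (1) from the function attached to $S$.
2. Let $Q_\Gamma$ be the sum of these functions, and attach $\max_\Gamma Q_\Gamma$ to $S_\Gamma$.

**Termination:** Return the sum $v$ of the numbers attached to the open scopes.

**Proposition 8.** *The number returned is $\mathrm{MEU}[\mathcal L]$.*

*Proof.* Under any fixed strategy, the expected sum of the attached functions is unchanged by averaging (Lemma 6) and cannot decrease by maximization. Hence $\mathrm{MEU}[\mathcal L]\le v$.

Order the decisions and their states. Call a joint state of $\mathcal C\cup\mathcal D$ *greedy* if, for every step, the state of $\Gamma$ is the lexicographically first maximizer of $Q_\Gamma$ given the state of $S_\Gamma$. It suffices to find a strategy that produces only greedy states.

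Fix a decision $D$. Let $W$ be the set of nodes with an $F$-path to $D$ that avoids $\mathtt{pa}_D$. Then $D\in W$. By (E3), $W$ consists of decisions, and $F_Y\subseteq W\cup\mathtt{pa}_D$ for all $Y\in W$.

In a greedy state, the state of $\Gamma\cap W$ is the lexicographically first maximizer of the sum of those $q_S$ whose sets $R_S$ meet $\Gamma\cap W$, with all other variables held fixed. Otherwise $Q_\Gamma$ would have a better or an earlier maximizer. The other variables in these terms are parents of $D$ or, by (E1), members of $W$ eliminated later. Going through the steps backward, we can therefore compute the state of $W$ from the state of $\mathtt{pa}_D$. Let $\delta_D$ be the policy given by this computation. Every greedy state agrees with the strategy $s^*=(\delta_D)_{D\in\mathcal D}$.

Now write each chance variable as a function of its parents and independent noise, and fix the noise. Go through the steps backward once more. By (E1), the state of $S_\Gamma$ is determined by the noise and the decisions already set, so we can set $\Gamma$ greedily. The result is a greedy state that satisfies the equations of the chance variables. It also agrees with $s^*$. Since $G$ is acyclic, it is the state that $s^*$ produces. □

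### 3.1 Complexity Analysis

**Proposition 9.** *For bounded width and in-degree, a LIMID given with a scheme can be solved in polynomial time.*

*Proof.* The sums in (1) and the maximizations are variable eliminations on the graphs of Definition 7, whose tree decompositions can be found in polynomial time [1]. The same holds for the maximizations that define an entry of $\delta_D$, where the lexicographically first maximizer is found by fixing one variable at a time. Each policy has polynomially many entries.

It remains to control the size of the numbers. Let $\Lambda$ be the product of all denominators in the input, so that each $\mathrm E_s[\mathcal L]$ is a multiple of $1/\Lambda$. If $m$ scopes are selected in total, round every entry of every $q_S$ to a multiple of $1/(4m\Lambda)$. The proof of Proposition 8 then gives

$$v-\tfrac1{4\Lambda}\le \mathrm E_{s^*}[\mathcal L]\le\mathrm{MEU}[\mathcal L]\le v+\tfrac1{4\Lambda}.$$

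Hence $s^*$ is optimal, and $\mathrm{MEU}[\mathcal L]$ is the multiple of $1/\Lambda$ nearest to $v$. □

## 4 Forcing Decisions to Carry Information

Our hard instances ask whether a set of constraints can be met with certainty. A *game* on $G$ is a finite list of *registers*, which are finite-valued variables located at chance and decision nodes. A register at a chance node $C$ is a prescribed function of registers at $\mathtt{pa}_C$, earlier registers at $C$, and an *input* of its own that nature picks from a finite set. A strategy sets the registers at each decision $D$ as a function of all registers at $\mathtt{pa}_D$. A strategy and the inputs determine a *run*. We freely treat several registers at one node as a single register.

A *constraint* is a relation on registers, and a strategy *satisfies* it if it holds in every run. A constraint is *native* if its registers all lie at parents of one value node, or all lie at one decision.

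A game with native constraints defines a LIMID. The state of a node is the tuple of its registers, and the inputs are independent and uniform. Constraints at a decision restrict its domain; an empty domain means that the constraints cannot be satisfied. A value node pays one if its constraints hold and zero otherwise. If some strategy satisfies all constraints, the MEU is $|\mathcal V|$. Otherwise it is at most $|\mathcal V|-1/M$, where $M$ is the number of joint inputs.

**Lemma 10.** *Let $B$ be a set of chance registers that lie outside $\mathtt{ob}_D$ and are read by no chance register outside $B$. Under any strategy, changing the inputs of $B$ changes no register at $\mathtt{an}(D)$ other than those in $B$.*

*Proof.* Use induction in topological order on $\mathtt{an}(D)$. No decision in this set observes a register of $B$, and no chance register outside $B$ reads one. □

### 4.1 Gadgets and Carriers

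**Definition 11.** *A* gadget *for a constraint $c$ consists of new registers and new native constraints, which refer to no old registers except those of $c$. Each new register and input has a distinguished value $\bot$. A run is* idle *if all new inputs are $\bot$. The following must hold in every game that contains the registers of $c$.*

- *(G1) Under every strategy, the new chance registers are $\bot$ in idle runs.*
- *(G2) Every old strategy that satisfies $c$ extends to one that satisfies the new constraints, without changing how the old registers are set.*
- *(G3) If a strategy satisfies the new constraints, then in its idle runs $c$ holds and all new registers are $\bot$.*

By (G3), the idle runs of such a strategy are the runs of an old strategy that satisfies $c$. Gadgets can therefore be attached one after another, and a gadget may use constraints that already have gadgets. Property (G2) is applied in the order of attachment and (G3) in the reverse order. So when we apply (G3) to one gadget, we may assume that the constraints handled by later gadgets hold in all runs.

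All our gadgets are explicit. They are computable from $G$ and the table of $c$, and their number of registers is bounded in terms of $G$. For fixed $G$, they are built in polynomial time.

**Definition 12.** *A* carrier *is a set $H$ consisting of one chance node, its* source, *and some decisions, with two properties. Each decision in $H$ has a parent in $H$. Moreover, given one register at each node of $H$, the constraint that they are all equal has a gadget.*

The first property lets the decisions in $H$ copy a value from the source, and the second lets us force them to do so. Every chance node is a carrier by itself.

Fix a family $\mathcal H$ of carriers that includes these singletons. Let $\mathtt{src}_X$ be the set of sources of the carriers in $\mathcal H$ that contain $X$. For a decision $D$ we have $\mathtt{src}_D\subseteq\mathtt{ob}_D$. We say that $X$ is *hidden* from $D$ if some carrier in $\mathcal H$ contains $X$ and avoids $\mathtt{pa}_D$. Otherwise $D$ *knows* $X$. Every decision knows itself, and it knows a chance node only if that node is its parent.

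A register at $X$ is *transparent* under a strategy if, for each decision $D$ that knows $X$, its value is a function of the registers at $\mathtt{pa}_D$. Chance registers and constant registers are transparent. So are equal registers on a carrier in $\mathcal H$, and functions of transparent registers at the same node.

**Definition 13.** *A pair $\{X,Y\}$ is a* link *if every constraint between a register at $X$ and a register at $Y$ has a gadget, where (G2) is required only when both registers are transparent.*

*A node $X$ is* testable *by a decision $D$ if every constraint between a register $x$ at $X$ and a register $r$ at $D$ has a gadget, with two provisos. Property (G2) is required only when $x$ is transparent. Property (G3) is required only when $x$ is* stable, *that is, a function of the old inputs and of the old registers at ancestors of $D$.*

An ancestor of $D$ that is testable by $D$ forms a link with $D$, since stability is then automatic. Whenever a construction uses a test together with other gadgets, we attach the test first.

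**Lemma 14.** *Let $X$ be testable by $D$, and let $H\in\mathcal H$ contain $X$ and have source $Z$.*

1. *If $H$ meets $\mathtt{pa}_D$, then $H\cup\{D\}$ is a carrier.*
2. *If $H$ avoids $\mathtt{pa}_D$, and so does some chance path from $Z$ to $\mathtt{ob}_D$, then solving LIMIDs on $G$ is NP-hard.*

*Proof.* (1) Test that the registers at $X$ and $D$ agree, and then attach the gadget of $H$. When the registers on $H$ agree, the one at $X$ is transparent. It is also stable, because it equals a register at a parent of $D$.

(2) We reduce from set cover [5] with budget $k$. Nature picks an element of the universe at $Z$. The element is copied onto $H$, and along the chance path to a parent of some decision $E\in\mathtt{an}(D)$. The path avoids $\mathtt{pa}_D$, so $E\neq D$.

Take a shortest directed path from $E$ to $D$, and put a register with $k$ values at each of its nodes except $D$. Chance nodes on this path copy their predecessor. Give $D$ a register that names a set, and test that this set contains the copy of the element at $X$. That copy is transparent and stable once the gadget of $H$ is attached.

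Given a cover by $k$ sets, $E$ can send $D$ the index of a suitable set. Conversely, before the gadgets are attached, $D$ observes just one register, which has $k$ values. Any strategy that satisfies the constraints thus yields a cover by at most $k$ sets. □

Let $X$ be testable by $D$. We call $(X,D)$ *settled* if case 2 applies to no $H\in\mathcal H$, and no carrier from case 1 would change a source set or the hidden relation if it were added to $\mathcal H$. A settled pair has the following properties.

- **(P1)** Every carrier in $\mathcal H$ that contains $X$ and has its source in $\mathtt{ob}_D$ meets $\mathtt{pa}_D$. Hence $\mathtt{src}_X\cap\mathtt{ob}_D\subseteq\mathtt{src}_D$. In particular, $X\in\mathtt{ob}_D$ implies $X\in\mathtt{pa}_D\cap\mathtt{src}_D$.
- **(P2)** If $D$ knows $X$, $X$ is hidden from a decision $E$, and $D\notin\mathtt{pa}_E$, then $D$ is hidden from $E$.
- **(P3)** If $X$ is a chance node and a chance path from $X$ meets $\mathtt{ob}_D$, then its first node in $\mathtt{ob}_D$ is a parent of $D$.

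For (P1), use case 2 with a path of length zero, and then case 1. For (P2), apply case 1 to a carrier that hides $X$ from $E$. For (P3), use case 2 with $H=\{X\}$.

### 4.2 Transports

A settled pair $(X,Y)$ is a *relay* if $Y$ knows $X$ and $\{X,Y\}$ is a link. We *transport* a register $x$ at $X$ in one of two ways. Both use a new input $g\in\{\bot,1\}$, called the *gate*, where $\bot$ is a fresh symbol.

*Along a chance path $X,C_1,\dots,C_k$.* Put at $C_1$ a register that equals $x$ if $g=1$ and $\bot$ otherwise, and let $C_2,\dots,C_k$ copy it. If $k=0$, we add nothing and regard $x$ as its own copy.

*Along relays $(X,Y_1),\dots,(Y_{k-1},Y_k)$.* Choose $Z\in\mathtt{src}_{Y_1}$ and a carrier in $\mathcal H$ with source $Z$ that contains $Y_1$. Put $g$ at $Z$, and require the carrier to copy it. Add a register $x_i$ at each $Y_i$. Require that $x_1=x$ if the copy of $g$ at $Y_1$ is $1$, that $x_1=\bot$ otherwise, and that $x_{i+1}=x_i$. These constraints lie on a carrier and on links, so they have gadgets.

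In either case, if the constraints hold, then the new registers are $\bot$ when the gate is off, and the last copy equals $x$ when it is on.

**Lemma 15.** *A strategy under which $x$ is transparent extends to one that satisfies the constraints of a transport and makes all its registers transparent.*

*Proof.* Only relays need an argument. Since $Y_1$ knows $X$, it can compute $x$, and hence $x_1$. By (P2), a decision that knows $Y_1$ either observes $Y_1$ or knows $X$. In the second case it can compute both $x$ and $g$. So $x_1$ is transparent, and the argument repeats for $x_2,\dots,x_k$. □

Transports can be chained. We call a final copy *blank* if it is the symbol $\bot$ of one of the transports. To *impose* a constraint on final copies is to require that it holds for them unless one of them is blank.

**Lemma 16.** *A node $X$ is testable by $D$ in each of the following cases.*

1. *$D$ acts on a node $A$, and either $X$ and $A$ are parents of one value node, or $A$ is a chance node and $\{X,A\}$ is a link.*
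2. *Registers at $X$ can be transported to a node testable by $D$, with the chance registers of the transport lying outside $\mathtt{ob}_D$.*
3. *A chance node $Y\notin\mathtt{ob}_D$ is testable by $D$, a chance path leads from $Y$ to some $C\in\mathtt{pa}_D$ and meets $\mathtt{ob}_D$ only in $C$, and $X\in\mathtt{fa}_C$.*

*Proof.* Let $c(x,r)$ be the constraint.

In case 1, transport $r$ along the chance path to $A$, and impose $c$ on $x$ and the copy. This is a native constraint or a constraint on a link. The transport uses only descendants of $D$, which lie outside $\mathtt{ob}_D$.

In case 2, transport $x$, and impose $c$ on the copy and $r$ by a test. If $x$ is stable, then so is the copy, since it is determined by $x$ and the gate.

In both cases (G2) follows from Lemma 15 and the transparency of chance registers. For (G3), take an idle run and turn the gate on. By Lemma 10 and stability, $x$ and $r$ keep their values. The copy is no longer blank, so $c(x,r)$ holds.

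In case 3, let nature pick at $Y$ a guess $w$, which is $\bot$ or a possible value of $x$. Copy it along the path up to the node before $C$. Add a register $e$ at $C$ that equals $\bot$ if $w\in\{\bot,x\}$ and $1$ otherwise. Add a register $e'\in\{\bot,1\}$ at $D$. Since $w$ is transparent and stable, we can test the following constraint between $Y$ and $D$:

$$\big(w=\bot\ \Rightarrow\ e'=\bot\big)\quad\text{and}\quad\big(w\neq\bot\text{ and }e'=\bot\ \Rightarrow\ c(w,r)\big).$$

Setting $e'=e$ gives (G2). For (G3), take an idle run, in which $e=e'=\bot$, and change $w$ to the value of $x$ in that run. The induction of Lemma 10 shows that, at $\mathtt{an}(D)$, only $w$ and its copies change. Indeed, the only other chance register that reads them is $e$, and it stays $\bot$ because $x$ is unchanged. So $r$ and $e'$ are unchanged, and $c(x,r)$ holds.

Property (G1) is clear in all three cases. □

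## 5 Finding Elimination Schemes

Suppose that $D$ acts on $S$. Let $T(D,S)$ be the smallest set $T\supseteq S$ such that, for each chance node $Y\in T\setminus\mathtt{ob}_D$:

- $\mathtt{pa}_Y\subseteq T$;
- $\mathtt{fa}_C\subseteq T$ whenever a chance path from $Y$ to $C\in\mathtt{pa}_D$ meets $\mathtt{ob}_D$ only in $C$.

Let $K(D,S)$ consist of the chance nodes of $T(D,S)$ outside $\mathtt{ob}_D$, and let $R(D,S)$ be the rest. Three facts follow from the definition. First, $D\in R(D,S)$. Second, every node of $T(D,S)$ has a chance path to $S$ or to a chance node of $R(D,S)$. Third, by Lemma 16, if all nodes of $S$ are testable by $D$, then so are all nodes of $T(D,S)$.

The *rank* of a decision $D$ is the pair $(|\mathtt{an}(\mathtt{src}_D)|,|\mathtt{src}_D|)$. Ranks are compared lexicographically. The algorithm of Theorem 3 is as follows.

**Initialization:** Let $\mathcal H$ consist of the singletons of chance nodes.

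**Round:** Compute sources, ranks and the hidden relation from $\mathcal H$. Start with the open scopes $\mathtt{pa}_V$ and with no decision eliminated. While decisions remain do:

1. For each open scope $S$ and each $D$ acting on it, examine the pairs $(X,D)$ with $X\in T(D,S)$ and, if $S=S_\Gamma$, those with $X\in\Gamma$. If case 2 of Lemma 14 applies to one of them, reject. Otherwise, if one is not settled, add an offending carrier to $\mathcal H$ and start a new round.
2. Reject if two decisions $D$ and $E$ act on a common open scope, $\mathtt{src}_D\not\subseteq\mathtt{ob}_E$, and $\mathtt{src}_E\not\subseteq\mathtt{ob}_D$.
3. Among the remaining decisions of maximum rank, join two if they act on a common open scope. Let $\Gamma$ be a connected component. Select every open scope $S$ on which some $D\in\Gamma$ acts, set $(K_S,R_S)=(K(D,S),R(D,S))$, and eliminate $\Gamma$.

**Termination:** Perform a last step with $\Gamma=\emptyset$, selecting every open scope $S$ with the pair $(\mathtt{an}(S),\emptyset)$. Return the steps of this round.

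Every new round enlarges a source set or the hidden relation. There are thus at most $2n^2+1$ rounds, and the algorithm runs in polynomial time. It never builds the gadgets.

We will show that the following invariants hold whenever item 1 begins.

- **(I1)** No eliminated decision acts on an open scope.
- **(I2)** The members of each eliminated group $\Gamma$ have a common source set $\mathtt{src}_\Gamma$. For $Y\in\Gamma$ and $X\in F_Y$, the pair $(X,Y)$ is a relay. Every node of $\Gamma\cup S_\Gamma$ has an $F$-path to each member of $\Gamma$, with all nodes after the first in $\Gamma$.
- **(I3)** If $D$ acts on an open scope $S$, then all nodes of $S$ are testable by $D$. If $S=S_\Gamma$, then so are all members of $\Gamma$, and $\mathtt{src}_\Gamma\not\subseteq\mathtt{ob}_D$.

By (I3), Lemma 14 applies to the pairs examined in item 1. By (I2), registers located in an open scope $S$ can be *collected*. If $S=\mathtt{pa}_V$, we leave them in place. If $S=S_\Gamma$, we transport them along $F$-paths to one member of $\Gamma$, with the gates at any chosen $Z\in\mathtt{src}_\Gamma$. Either way, every constraint on the collected copies is native.

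**Lemma 17.** *If the invariants hold and item 2 rejects, then solving LIMIDs on $G$ is NP-hard.*

*Proof.* We reduce from 3-colorability [5]. Nature picks a vertex $x$ at a node of $\mathtt{src}_D\setminus\mathtt{ob}_E$ and a vertex $y$ at a node of $\mathtt{src}_E\setminus\mathtt{ob}_D$. Use carriers to force a copy of $x$ at $D$ and a copy of $y$ at $E$. Give $D$ and $E$ color registers $a$ and $b$. Transport $(x,a)$ and $(y,b)$ along chance paths to the common scope, and collect them. Impose that $a=b$ if $x=y$, and that $a\ne b$ if $x$ and $y$ are adjacent.

A proper coloring $\chi$ gives a satisfying strategy with transparent registers, namely $a=\chi(x)$ and $b=\chi(y)$. Conversely, take a satisfying strategy and turn all gates on. By Lemma 10, $a$ depends only on $x$, and $b$ only on $y$. The constraint makes these two functions equal and makes them a proper coloring. □

The next two lemmas describe the situation in which items 1 and 2 have been passed.

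**Lemma 18.** *Let $D$ act on an open scope $S$, and let $E$ be another decision.*

1. *If $E$ acts on a chance node of $R(D,S)$, then $E$ is an ancestor of $D$ and has smaller rank.*
2. *Suppose that $E$ acts on $S$ but on no chance node of $R(D,S)$, and that its rank is at most that of $D$. Then all chance paths from $D$ and $E$ to $S$ avoid $\mathtt{ob}_D\cup\mathtt{ob}_E$. Moreover, $D\in T(E,S)$ and $\mathtt{src}_E=\mathtt{src}_D\cap\mathtt{ob}_E$.*

*Proof.* (1) By (P1), the chance node $C$ lies in $\mathtt{pa}_D\cap\mathtt{src}_D$. Hence $\mathtt{an}(\mathtt{src}_E)\subseteq\mathtt{an}(E)\subsetneq\mathtt{an}(C)\subseteq\mathtt{an}(\mathtt{src}_D)$.

(2) If a chance path from $E$ to $S$ met $\mathtt{ob}_D$, its last node there would belong to $R(D,S)$, contrary to the hypothesis. If a chance path from $D$ to $S$ met $\mathtt{ob}_E$, then for the same reason part 1 would give $D$ the smaller rank. This proves the first claim, from which $E\in T(D,S)$ and $D\in T(E,S)$ follow.

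Since item 2 was passed, $\mathtt{src}_E\subseteq\mathtt{ob}_D$ or $\mathtt{src}_D\subseteq\mathtt{ob}_E$. By (P1), one source set contains the other. The ranks then force $\mathtt{src}_E\subseteq\mathtt{src}_D$. Finally, (P1) for the pair $(D,E)$ gives $\mathtt{src}_D\cap\mathtt{ob}_E\subseteq\mathtt{src}_E$. □

**Lemma 19.** *Let $D$ act on $S$, and let $E$ be a decision with $\mathtt{src}_E\subseteq\mathtt{src}_D$. Let $T^*\supseteq S$ be a union of sets $T(E,S')$ that have passed item 1 in the current round. If every chance node of $R(D,S)$ lies in $T^*\cup\mathtt{ob}_E$, then $T(D,S)\subseteq T^*$ and $K(D,S)\cap\mathtt{ob}_E=\emptyset$.*

*Proof.* By (P1),

$$T^*\cap\mathtt{ob}_E\subseteq\mathtt{src}_E\subseteq\mathtt{ob}_D.\tag{2}$$

We check that $T^*\cap T(D,S)$ obeys the two rules that define $T(D,S)$. Let $Y\in T^*\cap K(D,S)$. By (2), $Y\notin\mathtt{ob}_E$, so $\mathtt{pa}_Y\subseteq T^*$.

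Now take a chance path from $Y$ to $C\in\mathtt{pa}_D$ that meets $\mathtt{ob}_D$ only in $C$. Suppose it meets $\mathtt{ob}_E$. By (P3), its first node there is a parent of $E$, so the family of that node lies in $T^*$. By (2), that node is $C$. If the path avoids $\mathtt{ob}_E$, then $C\in T^*\setminus\mathtt{ob}_E$ by hypothesis, and again $\mathtt{fa}_C\subseteq T^*$. The last claim follows from (2). □

**Lemma 20.** *Invariants (I1)–(I3) hold whenever item 1 begins.*

*Proof.* At the start of a round only (I3) needs proof, and it follows from Lemma 16(1). Suppose that the invariants hold, that items 1 and 2 are passed, and that $\Gamma$ is chosen.

*The step is well defined.* By Lemma 18, two members of $\Gamma$ that act on a common scope $S$ have equal source sets. So $\mathtt{src}_\Gamma$ exists. By Lemma 19, applied in both directions, the two members have the same sets $T$, $K$ and $R$ for $S$.

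*Proof of (I1) and of the paths in (I2).* Let $D\in\Gamma$ act on $S$, and let $E\ne D$ be a decision in $R_S$. There are two cases.

- (a) $E$ acts on a chance node of $R_S$. Then it is an ancestor of $D$ of smaller rank.
- (b) Otherwise, $E$ acts on $S$. By (I1) it has not been eliminated, so Lemma 18(2) applies.

Hence the members of $\Gamma$ in $R_S$ are exactly those that act on $S$. Since $\Gamma$ is connected, this gives the $F$-paths in (I2).

Groups are eliminated in order of nonincreasing rank. By (a) and (b), $S_\Gamma$ therefore contains no eliminated decision. By Lemma 18(1), no eliminated decision, including those in $\Gamma$, acts on a chance node of $S_\Gamma$. All scopes on which $\Gamma$ acts were selected. This proves (I1).

*The relays in (I2).* Let $D\in\Gamma$ act on $S$, and let $X\in R_S\setminus\{D\}$. The pair $(X,D)$ is settled. Either $X$ is a chance node in $\mathtt{ob}_D$, or it falls under (a) or (b). In all cases $\mathtt{src}_X\subseteq\mathtt{ob}_D$, so $D$ knows $X$ by (P1). If $X$ is an ancestor of $D$, then $\{X,D\}$ is a link, because $X$ is testable.

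Otherwise $X$ falls under (b). Given a constraint between registers at $X$ and $D$, transport both along chance paths to $S$, collect them, and impose the constraint. If $S=S_{\Gamma'}$, place the collecting gates at some $Z\in\mathtt{src}_{\Gamma'}\setminus\mathtt{ob}_D$, which exists by (I3). Then $Z\notin\mathtt{ob}_X$ as well. Indeed, the pairs $(Y,X)$ with $Y\in\Gamma'$ are settled, so $Z\in\mathtt{ob}_X$ would give $Z\in\mathtt{src}_X\subseteq\mathtt{ob}_D$.

By Lemma 18(2), all chance registers of these transports therefore lie outside $\mathtt{ob}_X\cup\mathtt{ob}_D$. By Lemma 10, turning the gates on changes neither of the two constrained registers. This gives (G3), and Lemma 15 gives (G2). So $\{X,D\}$ is a link.

*Proof of (I3).* Only the new scope needs attention. Let $E$ act on $S_\Gamma$. We first find a member $D\in\Gamma$ that is testable by $E$, and a source $Z\in\mathtt{src}_\Gamma\setminus\mathtt{ob}_E$.

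Suppose that $E$ acts on a chance node $A\in S_\Gamma$. Choose $D\in\Gamma$ with $A\in F_D$. Then $\{D,A\}$ is a link, so Lemma 16(1) makes $D$ testable by $E$. We take $Z=A$.

Otherwise $E\in R_S$ for a selected scope $S$, and case (b) holds for a member $D$ that acts on $S$. Then $D\in T(E,S)$, so $D$ is testable by $E$. Since $E\notin\Gamma$, its rank is smaller than that of $D$. As $\mathtt{src}_E=\mathtt{src}_D\cap\mathtt{ob}_E$, some $Z\in\mathtt{src}_\Gamma$ lies outside $\mathtt{ob}_E$.

Registers at any other node of $\Gamma\cup S_\Gamma$ can now be transported to $D$ along an $F$-path, with the gate at $Z$. Lemma 16(2) completes the proof. □

**Lemma 21.** *If the algorithm does not reject, it returns an elimination scheme.*

*Proof.* Condition (E1) is (I1), whose proof covers every elimination of a group. Condition (E2) is clear. For (E3), suppose that an $F$-path from a chance node to $D$ avoids $\mathtt{pa}_D$. Its first node is hidden from $D$. By (P2), so are all its nodes, including $D$ itself. This is impossible.

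It remains to check the screens. In the last step no decision acts on $S$, so $\mathtt{an}(S)\subseteq\mathcal C$ and $(\mathtt{an}(S),\emptyset)$ is a screen. For the other steps we use the following claim, which holds for every set $T(D,S)$ that has passed item 1.

*Claim. If $Y\in K(D,S)$ has a child $C\in\mathtt{an}(D)$, then $C$ is a chance node, $\mathtt{fa}_C\subseteq T(D,S)$, and $C\in\mathtt{an}(\mathtt{src}_D)$.*

Indeed, $C$ is not a decision, since $Y\notin\mathtt{ob}_D$. Follow a directed path from $C$ to $D$ up to its first node $C'$ in $\mathtt{ob}_D$. This portion is a chance path, and $C'\in\mathtt{pa}_D$ by (P3). So $\mathtt{fa}_{C'}\subseteq T(D,S)$, and walking back along the path gives $\mathtt{fa}_C\subseteq T(D,S)$. Also $C'\in\mathtt{src}_D$ by (P1). This proves the claim.

Now let $D\in\Gamma$ act on a selected scope $S$, and let $C\in\mathtt{an}(K_S\cup R_S)$ have a family that meets $K_S$. If $C\in K_S$, there is nothing to prove. Otherwise $C$ is a child of some $Y\in K_S$, and by the claim it suffices to show that $C\in\mathtt{an}(D)$.

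Take a directed path from $C$ to $K_S\cup R_S$, and let $E$ be its first node in this set. Then $E\in R_S$, because all parents of $K_S$ lie in $K_S\cup R_S$. If $E\in\mathtt{an}(D)$, we are done. Otherwise $E$ is a decision in case (b) of the previous proof, so $\mathtt{src}_E\subseteq\mathtt{src}_D$.

If $E\in\Gamma$, let $T^*=T(E,S)$; the chance nodes of $R_S$ then lie in $\mathtt{src}_\Gamma\subseteq\mathtt{ob}_E$. If $E\notin\Gamma$, let $T^*=T(E,S)\cup T(E,S_\Gamma)$. The second set was examined in the next iteration, and it contains the chance nodes of $R_S$. In both cases Lemma 19 gives $Y\in T^*\setminus\mathtt{ob}_E$. The claim, applied to $E$, now yields $C\in\mathtt{an}(\mathtt{src}_E)\subseteq\mathtt{an}(D)$. □

*Proof of Theorem 3.* The statements about schemes follow from Lemma 21 and Proposition 9. If the algorithm rejects, then Lemma 20 shows that Lemma 14(2) or Lemma 17 applies. For fixed $G$, both reductions use a bounded number of registers and inputs, each with polynomially many values. So the utilities are zero or one, the probabilities have polynomially bounded denominators, and the MEU is either $|\mathcal V|$ or smaller by an inverse polynomial. This gives strong NP-hardness, and excludes a fully polynomial time approximation scheme unless P = NP. □

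### 5.1 Classes of Diagrams

We use two known results. The first is due to Grohe, Schwentick and Segoufin [7] and Grohe [6]. Let $\mathcal M$ be a recursively enumerable class of undirected graphs of unbounded treewidth. Unless FPT = W[1], binary constraint satisfaction problems with constraint graph $M\in\mathcal M$ cannot be decided in time $f(M)$ times a polynomial, for any computable $f$. The second follows from the excluded grid theorem [19]: if a class has unbounded treewidth, then so does the class of its subgraphs of maximum degree three.

Consider the scheme that our algorithm returns for $G$. Let $J_G$ be the undirected graph on $\mathcal D$ that joins $X$ and $Y$ whenever $X\in F_Y$. For each selected scope $S$, let $M_S$ be the undirected graph on $K_S$ that joins two nodes if they share a family occurring in $\phi$.

**Lemma 22.** *Let $G$ be accepted by the algorithm and have in-degree at most $\Delta$. Let $M$ be one of the graphs $M_S$, or a subgraph of $J_G$ of maximum degree three. A binary constraint satisfaction problem with graph $M$ and $N$ values per variable reduces to computing the MEU of a LIMID on $G$, in time $f(G)N^{O(\Delta+1)}$ for a computable $f$.*

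The two reductions are in the appendix.

*Proof of Theorem 4.* Clearly (1) implies (2). Statement (3) also implies (2): find a scheme of width at most $k$ by exhaustive search, and apply Proposition 9.

Assume (2). By Theorem 3, the algorithm accepts every graph in $\mathcal G$. The graphs $M$ of Lemma 22 form a recursively enumerable class, and for each of them a suitable $G\in\mathcal G$ can be found by enumeration. By the two results above, all graphs $J_G$ and $M_S$ have treewidth at most some constant $t$. We show that the returned schemes have bounded width. This gives (3) and, by Proposition 9, also (1).

The chance nodes of $R_S$ are parents of one decision, by (P1), so there are at most $\Delta$ of them. The same bound holds for $S_\Gamma$. To see this, choose $D\in\Gamma$ with no parent in $\Gamma$. Each chance node of $S_\Gamma$ has an $F$-path to $D$ through $\Gamma$, so (E3) makes it a parent of $D$.

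Two decisions in an open scope stay together in an open scope until one of them is eliminated. At that step they become adjacent in $J_G$. Hence the decisions in any scope form a clique of $J_G$, and so do the decisions in any $R_S$. Every scope and every $R_S$ thus has at most $\Delta+t+1$ nodes.

A graph of the first kind in Definition 7 becomes a subgraph of $M_S$ when $S\cup R_S$ is deleted. A graph of the second kind becomes a subgraph of $J_G$ when at most $\Delta$ chance nodes are deleted. The width is therefore at most $3t+2\Delta+2$. □

## 6 Related Work

Lauritzen and Nilsson [11] introduced LIMIDs and solubility, and Detwarasiti and Shachter [3] studied influence diagrams for teams. Parmentier et al. [18] characterized soluble diagrams as those on which their linear relaxation is exact. That result describes the reach of one method, whereas ours applies to all polynomial time algorithms.

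The closest complexity results are those of Mauá, de Campos and Zaffalon [14, 15], which treat particular families defined by treewidth, topology and number of states. Their chain of parentless decisions illustrates the difference between our two theorems. Each graph in that family has a scheme, but $J_G$ is a complete graph, so the family is hard.

Averaging out chance variables and replacing optimized decisions by a value function goes back to Shachter [20], and is used in the submodel decomposition of Lee, Marinescu and Dechter [13]. Lee and Bareinboim [12] use decisions that are determined by other variables to detect useless observations. Condition (E3) extends that idea to groups whose members depend on one another.

Van Merwijk, Carey and Everitt [16] force decisions to pass on information by nested constructions, in order to characterize the value of information in soluble diagrams. Carey, Lee and Evans [2] extend this to some insoluble diagrams. Our gadgets follow the same recursive plan, with the added requirement that they reveal nothing in idle runs.

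The two basic hard problems are classical. Lemma 17 embeds a team decision problem of the kind shown to be NP-hard by Tsitsiklis and Athans [21]. Lemma 14(2) embeds a signaling problem related to Witsenhausen's counterexample [22], whose discrete version Papadimitriou and Tsitsiklis [17] showed to be NP-hard. Theorem 3 shows that every graph without a scheme can encode one of the two. The importance of nested information goes back to Ho and Chu [8], and Finkbeiner and Schewe [4] gave an analogous criterion for the decidability of distributed synthesis.

Theorem 4 is modeled on Grohe's classification of constraint satisfaction problems [6]. Kwisthout, Bodlaender and van der Gaag [10] studied the necessity of bounded treewidth for inference in Bayesian networks.

## 7 Conclusion

For graphs of bounded in-degree and variables with arbitrarily many states, elimination schemes of bounded width account for all structural tractability of LIMIDs, under standard complexity assumptions. A class can fail to be tractable in four ways. One of its graphs may encode signaling, or may encode two interacting decisions with incomparable information. Otherwise, the interactions among decisions, or among the chance variables to be averaged out, may have unbounded treewidth.

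Two questions remain. We have not classified families of unbounded in-degree, where the answer depends on how tables are represented. We have also not classified families in which the number of states is bounded, since our reductions need large domains.

## Appendix A. Missing Proofs

*Proof of Lemma 22 for $M=M_S$.* At each node of $K_S$, let nature pick a value for the corresponding variable. For each edge of $M_S$, choose a chance node in $K_S\cup R_S$ whose family contains both ends. Give it a bit register that records whether the constraint on that edge holds.

We transport every bit to $S$. If its node has a chance path to $S$, we use that path. This is always so in the last step of the scheme. Otherwise the node has a chance path to a chance node $C\in R_S$. For a member $D$ of the eliminated group that acts on $S$, the pair $(C,D)$ is a relay. We transport the bit to $C$, then to $D$, and then along a chance path to $S$.

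Next we collect the copies. This is possible when $S=S_{\Gamma'}$, because $\mathtt{src}_{\Gamma'}$ is nonempty: either (I3) applies, or $S$ contains a chance node. Finally, we impose the constraint that not all bits equal one.

If the problem is unsatisfiable, then copying faithfully satisfies all constraints. If it is satisfiable, nature can pick a solution and turn all gates on, so no strategy satisfies them. The gadgets involve only registers whose domains are bounded in terms of $G$. Each node therefore has at most $f(G)N$ states, and the tables can be written in the stated time. □

*Proof of Lemma 22 for $M\subseteq J_G$.* Encode values by $L=\lceil\log_2N\rceil$ bits, where we may assume $N\ge2$. Give each decision in $M$ *main* bit registers that encode a value for itself and for each of its at most three neighbors. A native constraint at the decision requires these values to satisfy the constraints on its edges.

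Every edge of $M$ is a link. For $j=1,\dots,L$, let *layer* $j$ consist of the gadgets requiring that adjacent decisions agree on the $j$th bits of their two values. The size of a layer is bounded in terms of $G$. Keeping all layers in full would, however, give domains of size $N^{f(G)}$.

We therefore restrict the game. Each chance node picks one layer and the inputs of that layer at random, and sets its inputs in all other layers to $\bot$. In every run, all but at most $n$ layers are then idle. Call a layer *active* at a node if one of its registers there differs from $\bot$. By (G1), at most $n$ layers are active at a chance node, whatever the strategy.

We keep at every node only the states with at most $n$ active layers. Table entries for parent states that never occur are filled in arbitrarily. If $c$ bounds the number of states of one layer at one node, then each node has at most

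$$2^{4L}(cL+1)^n\le f(G)N^5$$

states. The tables can thus be written in the stated time.

Suppose that the problem has a solution. Set the main registers to the corresponding constants, which are transparent. Extend this strategy to each layer separately by (G2). By (G3), an idle layer is active nowhere, so the strategy uses only states that we kept. It attains expected utility $|\mathcal V|$.

Conversely, suppose that a strategy attains $|\mathcal V|$. Fix $j$, and consider the runs in which all layers other than $j$ are idle. All these runs have positive probability. In them, the chance registers of the other layers are constant, and we regard the decision registers of those layers as old registers. The strategy satisfies the constraints of layer $j$ in this game. By (G3), the $j$th bits agree across every edge in the run where all inputs are $\bot$. This run is the same for every $j$, so its main registers describe a solution. □
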